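\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,algorithm,algpseudocode,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathfrak G}
\newcommand{\A}{\mathcal A}
\newcommand{\DD}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\vac}{\mathbf o}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\chix}{\chi_\times}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Product Law for Optimization with Cross-Coupled\\ Affine Channels of Arbitrary Structure}
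\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal bounds for convex optimization under affine constraints have been proved one constraint model at a time, and they keep turning out to be products of condition numbers. We prove a general law behind this. The constraints form $J$ channels of separately priced matrix blocks. The Gram matrices of each channel come from an arbitrary known bounded family, closed under direct sums and orthogonal equivalence. In unrestricted dimension and exact arithmetic, the minimax price of matrix--vector products over all randomized algorithms is $\Theta(T\sum_j\widehat\xi_jD_j)$, with absolute constants. Here $T$ is the iteration scale of the objective, $\widehat\xi_j$ extends the Friedrichs factor to $J$ channels, and $D_j$ is the price of one constant-accuracy projection for channel $j$. The law holds for smooth and nonsmooth, convex and strongly convex objectives, under radius and multiplier bounds and above constant thresholds on accuracy and conditioning. The lower bound replaces zero chains by a free product of copies of a channel, along which delays add like independent random variables.
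\end{abstract}

\section{Introduction}
The complexity theory of decentralized and affinely constrained optimization consists largely of product formulas. The objective factor $\sqrt{\kappa_f}\log(1/\eps)$ is multiplied by a network factor for consensus \cite{scaman17}, by a matrix factor for one affine system \cite{salim22}, and by several such factors for coupled and mixed constraints \cite{yarmoshik25,yarmoshik26}. Obzherin et al.~\cite{obzherin26} found one more. Two separately whitened affine channels at Friedrichs angle $\theta_F$ contribute $\chix=\cot(\theta_F/2)$. They name as the central issue the way in which the conditioning of one component affects the others.

We answer this question for channels of any internal structure. Consider the consistent problem
\begin{equation}
\boxed{\ \min_{w}\ f(w)\quad\text{s.t.}\quad K_{j,i}w=v_{j,i},\qquad j=1,\ldots,J,\quad i=1,\ldots,r_j.\ }
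\label{eq:problem}
\end{equation}
The blocks with a common first index form a \emph{channel}. A product with $K_{j,i}$ or $K_{j,i}^\top$ has price $c_{j,i}>0$. Prior knowledge about channel $j$ is described by a \emph{type} $\G_j$, which may be as coarse as a spectral interval or as fine as one fixed tuple of noncommuting matrices, taken with any multiplicity. In the dimension-free model of Section~\ref{sec:problem}, the minimax price is
\begin{equation}
\mathfrak C=\Theta\Bigl(T\sum_{j=1}^J\widehat\xi_j\,D(\G_j)\Bigr).
\label{eq:law}
\end{equation}
The factors describe, in order, the objective, the relative position of the channels, and the interior of each channel. The constants do not depend on $J$, the types or the prices.

There are good reasons to doubt such a law. A method need not finish one projection before starting the next. It can sample a few blocks per step, reuse old answers and average its errors. Zero-chain arguments exclude these savings only when cheap computations have no overlap with the next hidden direction, and a prescribed channel need not have this property. Indeed, the analogous product rule for randomized query complexity is false for partial Boolean functions \cite{bendavid20}.

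\paragraph{Where such channels arise.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \emph{Sampled constraints.} Rows or row blocks are accessed one at a time, as in Kaczmarz methods.
\item \emph{Structured spectra.} Eigenvalues or principal angles are clustered, so a condition number overstates the cost.
\item \emph{Nested models.} A channel is itself a cross-coupled system whose parts have different prices.
\end{itemize}

\paragraph{Contributions.}
All statements refer to the model and parameter ranges of Section~\ref{sec:problem}.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{A lower bound for every channel type.} We prove the lower half of \eqref{eq:law} for arbitrary randomized algorithms, even if they know $f$ completely. Thus no structure inside a channel allows its normalization cost to be amortized over the iterations.
\item \textbf{A replacement for zero chains.} We link free copies of a channel in series and show that their delays add (Theorem~\ref{thm:relay}). No sparsity, commutativity or spectral assumption is used.
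\item \textbf{A sharp multi-channel description.} One method attains \eqref{eq:law}. For classes given by a weighted projector inequality, the sharp cross factors are the explicit numbers $\widehat\xi_j$. For a fixed configuration of subspaces with unrestricted multiplicity, the sharp invariant is $D$. This addresses the question on $J\ge3$ in \cite{obzherin26}.
\item \textbf{Convex and nonsmooth regimes.} The same law holds in three further regimes. A special case is the $\chix$-dependent nonsmooth affine-oracle lower bound left open in \cite{obzherin26}.
\end{itemize}

\paragraph{Relation to prior and concurrent work.}
The lower bounds of \cite{scaman17,scaman18,salim22,kovalev21,yarmoshik25,yarmoshik26,obzherin26} concern span-restricted methods and choose convenient sparse constraints. Our outer skeleton is the alternating-matchings path of \cite{obzherin26}, combined with the direct sums and random rotations used for finite sums in \cite{woodworth16}. For a single matrix, randomized algorithms were reduced to Krylov methods in \cite{chewi24,derezinski26,shamir26}, and we adapt that simulation. For two subspaces with prescribed angles and no objective, Han et al.~\cite{han26} find the exact deterministic fixed-point residual. The free product is due to Voiculescu \cite{voiculescu85}. Our delay recursion resembles those for noisy relay lines \cite{rajagopalan94,domanovitz24}. To our knowledge, the use of free products for an oracle lower bound of this kind is new.

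The upper bound is assembled from known ideas: FISTA \cite{beck09}, acceleration with constant-accuracy consensus steps \cite{kovalev21,li24}, Poisson-clock methods \cite{even21,nabli23}, square-root sampling \cite{allenzhu16} and error feedback \cite{stich18}. We prove the versions that we need.

\paragraph{Closest asymptotic comparison.}
Table~\ref{tab:comparison} lists the nearest matching bounds. There $\kappa(K)$ is the squared ratio of the extreme positive singular values.
\begin{table}[h]
\centering\small
\caption{Matching dimension-free bounds on affine work.}
\label{tab:comparison}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & constraints & objective & algorithms & affine work\\
\midrule
\cite{salim22} & one matrix, given $\kappa(K)$ & smooth strongly convex & linear span & $T\sqrt{\kappa(K)}$\\
\cite{obzherin26} & two whitened channels & two smooth regimes & linear span & $T\chix$\\
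\cite{derezinski26,shamir26} & one matrix, given $\kappa(K)$ & none (linear system) & randomized & $\sqrt{\kappa(K)}\log(1/\eps)$\\
\textbf{This work} & $J$ channels of any types & four regimes & randomized & $T\sum_j\widehat\xi_jD(\G_j)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Class and Channel Types}
\label{sec:problem}
Write $P_V$ for the orthogonal projector onto a subspace $V$. Channel $j$ has row space $U_j:=\sum_i\Range(K_{j,i}^\top)$, projector $P_j:=P_{U_j}$ and solution set $\A_j$. Put $U:=\sum_jU_j$ and $\A:=\bigcap_j\A_j\neq\varnothing$.

\paragraph{Types.}
A \emph{type} $\G$ consists of prices $c_1,\ldots,c_r>0$ and a nonempty family of tuples $Q=(Q_1,\ldots,Q_r)$. Each tuple consists of positive semidefinite operators on a nonzero finite-dimensional Euclidean space, with $\sum_iQ_i\succ0$. The family is uniformly bounded in norm and closed under orthogonal equivalence and finite direct sums. Any bounded family of such tuples, in particular a single tuple, generates a type. Channel $j$ has type $\G_j$ if $(K_{j,i}^\top K_{j,i}|_{U_j})_i\in\G_j$.

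\paragraph{Cross-coupling.}
Given weights $\xi_1,\ldots,\xi_J\ge1$, we assume
\begin{equation}
\sum_{j=1}^J\xi_j^2P_j\succeq P_U,
\qquad\text{and put}\qquad
\widehat\xi_j:=\min\Bigl\{\xi_j,\ \max\Bigl\{1,\Bigl(\sum_{k\ne j}\xi_k^2\Bigr)^{1/2}\Bigr\}\Bigr\}.
\label{eq:certificate}
\end{equation}
At most one weight is changed by this truncation. Every system satisfies \eqref{eq:certificate} for large enough weights. For $J=2$ and $\theta_F<\pi/2$, the least positive eigenvalue of $P_1+P_2$ is $1-\cos\theta_F$. Hence the choice $\xi_1^2=\xi_2^2=(\Xi^2+1)/2$ describes exactly the class $\chix\le\Xi$ of \cite{obzherin26}.

\paragraph{Oracle and accuracy conventions.}
The starting point is $0$, $w^\star$ is a solution, and $f^\star:=f(w^\star)$. Logarithms are natural. There are four regimes.
\begin{itemize}[leftmargin=3.2em,itemsep=1pt,topsep=2pt]
\item[(SC)] $f$ is $L$-smooth and $\mu$-strongly convex, $\|w^\star\|\le R$ and $\|\nabla f(w^\star)\|\le LR$. The target is $\|w-w^\star\|\le\eps$. We assume $\kappa_f:=L/\mu\ge9$ and $\eps\le R/20$, and set $T:=\sqrt{\kappa_f}\log(R/\eps)$.
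\item[(C)] $f$ is convex and $L$-smooth, with the same bounds at $w^\star$. The target is $f(w)-f^\star\le\eps$ and $LR\dist(w,\A)\le\eps$. Here $T:=\sqrt{LR^2/\eps}$.
\item[(NS)] $f$ is convex and $M$-Lipschitz, and $\|w^\star\|\le R$. The target is $f(w)-f^\star\le\eps$ and $M\dist(w,\A)\le\eps$. Here $T:=MR/\eps$.
\item[(NSC)] $f=f_0+\frac\mu2\|\cdot\|^2$ with $f_0$ convex and $M$-Lipschitz, and $\|w^\star\|\le M/\mu$. The target is that of (NS). Here $T:=M/\sqrt{\mu\eps}$.
\end{itemize}
In the last three regimes we assume $T\ge65$.

An algorithm knows $f$, the right-hand sides, the types and all class parameters. It reaches the matrices only through products $K_{j,i}x$ and $K_{j,i}^\top\lambda$. Its queries and output are arbitrary measurable functions of its history and random bits, and arithmetic is exact. The \emph{minimax price} $\mathfrak C$ is the infimum of the worst-case expected total price, over algorithms that meet the target with probability at least $2/3$ on every instance of every dimension.

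\section{The Normalization Geometry}
\label{sec:geometry}
Fix $Q\in\G$ acting on a space $H$, and a unit vector $a\in H$. A \emph{Krylov run} is a finite sequence
\[
z_t\in Q_{i_t}\Span\{a,z_1,\ldots,z_{t-1}\},\qquad t=1,2,\ldots,
\]
and its price is $\sum_tc_{i_t}$. Let $\varphi_{Q,a}(C)$ be the supremum of $\|P_{\Span\{z_t\}}a\|^2$ over runs of price at most $C$, with value $0$ for $C<0$. Only finitely many prices lie below any bound, so $\varphi_{Q,a}$ is a nondecreasing right-continuous step function. The \emph{normalization cost} of the type is
\begin{equation}
D(\G):=\min\bigl\{C:\ \varphi_{Q,a}(C)\ge\tfrac12\text{ for all }Q\in\G\text{ and all unit }a\bigr\}.
\label{eq:D}
\end{equation}
We assume throughout that it is finite. This holds if $\sum_iQ_i\succeq\gamma\,\Id$ for a common $\gamma>0$, and so for every type generated by one tuple. We write
\[
\DD:=\sum_{j=1}^J\widehat\xi_jD(\G_j).
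\]
Definition \eqref{eq:D} involves no objective and no hidden information: the run may be chosen with full knowledge of $Q$ and $a$.

\begin{proposition}[Examples]
\label{prop:examples}
Let all prices equal one.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For the type of all single blocks with spectrum in a compact set $\mathcal S\subset(0,\infty)$, $D$ is the least degree of a polynomial $p$ with $p(0)=1$ and $\max_{\mathcal S}p^2\le1/2$. In particular, $D=\Theta(\sqrt\kappa)$ for $\mathcal S=[1/\kappa,1]$.
\item For the type generated by orthogonal projectors $Q_1,\ldots,Q_r$ of rank $\varrho d$ on $\R^d$ with $\sum_iQ_i=r\varrho\,\Id$, one has $1/(2\varrho)\le D\le\lceil1/\varrho\rceil$.
\item For the type generated by the projectors onto two distinct lines in $\R^2$, one has $D\le3$, whatever their angle.
\end{enumerate}
\end{proposition}
The stacked matrix has condition number one in (ii), and an arbitrarily large one in (iii). So $D$ can lie far on either side of the spectral prediction.

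\subsection{Free copies of a channel in series}
Extend $a$ to an orthonormal basis $a,h_1,\ldots,h_{d-1}$ of $H$, and fix $S\ge1$. A \emph{letter} is a pair $(s,k)$ with \emph{colour} $s\in\{1,\ldots,S\}$ and $1\le k<d$. A \emph{word} is a finite string of letters in which neighbours have different colours. Let $\mathcal F$ be the inner-product space with the words as an orthonormal basis, and let $\vac$ be the empty word.

If $\omega$ does not begin with colour $s$, the \emph{$s$-cell rooted at $\omega$} consists of $\omega$ and the words $(s,k)\omega$. Identify its span with $H$ through $a\mapsto\omega$ and $h_k\mapsto(s,k)\omega$. The $s$-cells partition the words. Let $Q_i^{(s)}$ act as $Q_i$ on each of them. This is the free product of $S$ copies of $(Q,a)$.

Now place copy $s$ on the link between nodes $s-1$ and $s$ of a path. Node $0$ holds $\vac$, and each answer on a link is given to both of its ends. Formally, a \emph{relay run} has $z_{0,0}=\vac$ and
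\begin{equation}
z_{s,t}\in Q^{(s)}_{i_t}\Span\{z_{s',t'}:\ |s'-s|\le1,\ t'<t\},\qquad 1\le s\le S,\quad 1\le t\le N.
\label{eq:relay}
\end{equation}
All other $z_{s,t}$ are zero. The price is $\sum_tc_{i_t}$, so one payment serves all links. At the end node $s$ knows $X_s:=\Span\{z_{s,t},z_{s+1,t}:t\le N\}$.

\begin{theorem}[Delays add]
\label{thm:relay}
Let $\tau_1,\tau_2,\ldots$ be independent random variables in $(0,\infty]$ with distribution function $\varphi_{Q,a}$. Every relay run of price $C$ satisfies
\[
\|P_{X_s}\vac\|^2\le\Pr(\tau_1+\cdots+\tau_s\le C),\qquad 1\le s\le S.
\]
\end{theorem}
Partial information may cross a link at every step, and it may travel in both directions. Still, the captured fraction of $\vac$ advances no faster than a particle that waits an independent random time on each link.

\section{Accelerated Method from Constant-Accuracy Normalization}
\label{sec:algorithm}
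Let $\mathcal B$ be an affine set with normal space $V$. A \emph{$\delta$-normalizer} for $\mathcal B$ is a randomized procedure $\PP$ such that
\[
\PP(y)-y\in V,\qquad \E\dist(\PP(y),\mathcal B)^2\le\delta\dist(y,\mathcal B)^2
\]
for every $y$. It may be nonlinear, and each call uses fresh randomness. Applying it $k$ times gives a $\delta^k$-normalizer.

\paragraph{Algorithmic organization.}
A minimax argument gives each type a normalizer of price $O(D(\G))$ (Lemma~\ref{lem:uniform}). Algorithm~\ref{alg:merge} combines the channel normalizers into one for $\A$. Algorithm~\ref{alg:fista} calls the result a constant number of times per gradient step.

\begin{algorithm}[H]
\caption{Merging separately normalized channels}
\label{alg:merge}
\begin{algorithmic}[1]
\Require $y$; $\frac1{48}$-normalizers $\PP_j$ for $\A_j$; independent Poisson clocks of rates $\lambda_j:=\sqrt3\,\widehat\xi_j$
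\State $x\gets y$; $p_j\gets0$, $m_j\gets0$, $k_j\gets0$ for all $j$; draw a stopping time uniformly from $[0,3]$
\State between ticks, follow $\dot x=y-x-\sum_jp_j$ \Comment{closed form, no products}
\For{each tick, say of clock $j$, before the stopping time}
\State $k_j\gets k_j+1$, \ $m'\gets k_j\PP_j\bigl((m_j+x)/k_j\bigr)$, \ $u\gets m_j+x-m'$
\State $m_j\gets m'$, \ $x\gets x-u$, \ $p_j\gets p_j+\lambda_ju/2$
\EndFor
\State \Return $x$ at the stopping time
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Accelerated iteration with a retained normal correction}
\label{alg:fista}
\begin{algorithmic}[1]
\Require $x_0$, $q_0\in U$, smoothness constant $L$, horizon $N$, normalizer $\PP$ for $\A$; set $y_0:=x_0$
\For{$k=0,\ldots,N-1$}
\State $s_k\gets y_k-\nabla f(y_k)/(2L)$, \ $x_{k+1}\gets\PP(s_k-q_k)$, \ $q_{k+1}\gets s_k-x_{k+1}$
\State $y_{k+1}\gets x_{k+1}+\frac k{k+3}(x_{k+1}-x_k)$
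\EndFor
\State \Return $(x_N,q_N)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
In regime (SC), restarting Algorithm~\ref{alg:fista} meets the target with probability at least $2/3$. It uses $O(T)$ gradients, and products of expected total price $O(T\DD)$.
\end{theorem}

\subsection{Minimax optimality}
\begin{theorem}[Product law]
\label{thm:main}
There are absolute constants $C_0,C_1>0$ such that, in regime (SC), for every $J\ge1$, all types $\G_1,\ldots,\G_J$ of finite normalization cost and all weights $\xi_j\ge1$,
\[
C_0\,T\sum_{j=1}^J\widehat\xi_jD(\G_j)\ \le\ \mathfrak C\ \le\ C_1\,T\sum_{j=1}^J\widehat\xi_jD(\G_j).
\]
The lower bound holds already for quadratic objectives and zero right-hand sides.
\end{theorem}
With $J=1$, the theorem covers any fixed configuration of subspaces with unrestricted multiplicity: take their projectors as the blocks of one channel. For example, every configuration in Proposition~\ref{prop:examples}(ii) has minimax price $\Theta(T/\varrho)$. The law can also be iterated.

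\begin{corollary}[Nesting]
\label{cor:nesting}
Regard the $J$-channel systems with types $\G_j$ that satisfy \eqref{eq:certificate} as single channels. They form a type whose normalization cost is $\Theta(\DD)$.
\end{corollary}

\section{Convex and Nonsmooth Extensions}
\begin{theorem}[Product law in the remaining regimes]
\label{thm:others}
In each of (C), (NS) and (NSC), for all types of finite normalization cost and all weights $\xi_j\ge1$, one has $\mathfrak C=\Theta(T\DD)$ with absolute constants. The upper bound uses $O(T)$ gradients in (C), and $O(T)$ proximal maps of the Lipschitz part of $f$ in (NS) and (NSC).
\end{theorem}

\begin{corollary}[Two channels]
\label{cor:two}
Consider two one-block channels with prices $c_j$, $\|K_j\|\le1$, $\sigma^+_{\min}(K_j)^2\ge1/\kappa_j$ and $\chix\le\Xi$. In all four regimes,
\[
\mathfrak C=\Theta\bigl(T\,\Xi\,(c_1\sqrt{\kappa_1}+c_2\sqrt{\kappa_2})\bigr).
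\]
\end{corollary}
This follows from Theorems~\ref{thm:main} and~\ref{thm:others} and Proposition~\ref{prop:examples}(i). Two whitened channels form a one-agent instance of the model in \cite{obzherin26}, whose scaled residual dominates $\dist(w,\A)$. On our nonsmooth hard instances, their local Lipschitz constant is of order $M$. The case $\kappa_1=\kappa_2=1$ therefore shows that their two nonsmooth affine-call bounds are optimal.

\section{Discussion and Conclusions}
Up to absolute constants, a channel type affects the minimax price through one number. Normalizing each channel separately to constant accuracy, and then accelerating, is optimal for every type. To find the complexity of a new constraint model, it is enough to estimate \eqref{eq:D}.

The result has three limitations. First, the hard instances have dimension exponential in the number of products, and in small dimension amortization can be possible. Second, the normalizer of a general type comes from an existence argument, although any explicit normalizer can replace it. Third, we price matrix products. The lower bound does not count neighbour rounds on a prescribed graph with an objective separable over its nodes. It remains open whether polynomial dimension suffices for every type.

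\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:relay} proves that delays add. Appendix~\ref{app:hard} builds the hard constraints and treats arbitrary randomized algorithms. Appendix~\ref{app:lower} adds the objectives. Appendices~\ref{app:normalization} and~\ref{app:upper} prove the upper bounds. Appendix~\ref{app:examples} covers the examples and nesting.

\section{The Free Relay}
\label{app:relay}
Fix a relay run, together with scalar coefficients that realize the inclusions \eqref{eq:relay}. For a set $\mathcal I$ of colours, let $\partial\mathcal I$ be the set of indices in $\{0,\ldots,S\}\setminus\mathcal I$ at distance one from $\mathcal I$.

\begin{lemma}[Screening]
\label{lem:screen}
For $s\in\mathcal I$ and each $t$ there are scalars $\beta_{s',t'}$ such that
\[
\langle z_{s,t},\omega\rangle=\sum_{s'\in\partial\mathcal I,\ t'<t}\beta_{s',t'}\langle z_{s',t'},\omega\rangle
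\]
for every word $\omega$ that does not begin with a colour in $\mathcal I$. The scalars do not depend on $\omega$.
\end{lemma}
\begin{proof}
Let $\mathcal T^\circ$ be the set of nonempty words whose last letter has a colour in $\mathcal I$, and let $\mathcal T:=\mathcal T^\circ\cup\{\vac\}$. If $\omega'\in\mathcal T$, then the concatenation $\omega'\omega$ is a word. Define
\[
\mathcal R_\omega^\circ z:=\sum_{\omega'\in\mathcal T^\circ}\langle z,\omega'\omega\rangle\,\omega',
\qquad
\mathcal R_\omega z:=\mathcal R^\circ_\omega z+\langle z,\omega\rangle\vac .
\]
For $s\in\mathcal I$, the set $\mathcal T$ is a union of $s$-cells. For a colour $s\notin\mathcal I$, the set $\mathcal T^\circ$ is a union of $s$-cells. In both cases, appending $\omega$ maps each of these cells onto an $s$-cell and respects the identification with $H$. Hence
\[
\mathcal R_\omega Q_i^{(s)}=Q_i^{(s)}\mathcal R_\omega\quad(s\in\mathcal I),
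\qquad
\mathcal R^\circ_\omega Q_i^{(s)}=Q_i^{(s)}\mathcal R^\circ_\omega\quad(s\notin\mathcal I).
\]
Put $\zeta_{s,t}:=\mathcal R_\omega z_{s,t}$ for $s\in\mathcal I$, and $\zeta_{s,t}:=\mathcal R^\circ_\omega z_{s,t}$ otherwise. Note that $\zeta_{0,0}=0$.

Apply the two identities to \eqref{eq:relay}. For $s\notin\mathcal I$, the right side involves only earlier vectors $\zeta$ with their $\vac$-coordinates removed. For $s\in\mathcal I$, it involves earlier vectors $\zeta$ and the terms $\langle z_{s',t'},\omega\rangle\vac$ with $s'\in\partial\mathcal I$ and $t'<t$. This linear recursion has zero initial data, and its coefficients do not depend on $\omega$. By induction, $\zeta_{s,t}$ is a linear function of those scalars $\langle z_{s',t'},\omega\rangle$, and the function does not depend on $\omega$. Take its $\vac$-coordinate.
\end{proof}

Let $\mathcal M_0:=\{\vac\}$, and let $\mathcal M_s$ be the union of the $s$-cells rooted in $\mathcal M_{s-1}$. Its words use only colours up to $s$. We have $\Span\mathcal M_s=H\otimes\Span\mathcal M_{s-1}$, where $a\otimes y=y$ and $Q_i^{(s)}$ acts as $Q_i\otimes\Id$. The projector $\Pi_s$ onto this space commutes with $Q_i^{(s)}$. Set
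\[
y_{s,t}:=\Pi_sz_{s,t},\qquad Y_s(t):=\Span\{y_{s,t'}:t'\le t\}.
\]
In particular, $Y_0(t)=\R\vac$ for all $t\ge0$.

\begin{lemma}[Removal of feedback]
\label{lem:forward}
For $t\ge1$,
\begin{align}
\Pi_sz_{s+1,t}&\in Y_s(t-1) &&(0\le s\le S),\label{eq:right}\\
y_{s,t}&\in(Q_{i_t}\otimes\Id)\bigl(a\otimes Y_{s-1}(t-1)+Y_s(t-1)\bigr) &&(1\le s\le S).\label{eq:forward}
\end{align}
\end{lemma}
\begin{proof}
Relation \eqref{eq:right} is trivial for $s=S$. Otherwise apply Lemma~\ref{lem:screen} with $\mathcal I=\{s+1,\ldots,S\}$ and $\partial\mathcal I=\{s\}$ to all $\omega\in\mathcal M_s$.

For \eqref{eq:forward}, it suffices to show that $\Pi_sz_{s',t'}\in Y_{s-1}(t-1)+Y_s(t-1)$ when $|s'-s|\le1$ and $t'<t$. For $s'=s$ this is the definition, and for $s'=s+1$ it is \eqref{eq:right}. For $s'=s-1$, write
\[
\Pi_sz_{s-1,t'}=y_{s-1,t'}+(\Pi_s-\Pi_{s-1})z_{s-1,t'}.
\]
The last term vanishes if $s=1$. If $s\ge2$, use Lemma~\ref{lem:screen} with $\mathcal I=\{1,\ldots,s-1\}$ and $\partial\mathcal I=\{0,s\}$. The words of $\mathcal M_s\setminus\mathcal M_{s-1}$ begin with colour $s$ and are orthogonal to $z_{0,0}$. So the last term is a linear combination of the vectors
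\[
(\Pi_s-\Pi_{s-1})z_{s,t''}=y_{s,t''}-\Pi_{s-1}z_{s,t''},\qquad t''<t'.
\]
By \eqref{eq:right}, these lie in $Y_s(t-1)+Y_{s-1}(t-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}
Write $\varphi=\varphi_{Q,a}$, and let $C_t$ be the price of the first $t$ steps. For $B\ge0$, put $F_s(B):=\|P_{Y_s(t)}\vac\|^2$, where $t\le N$ is the last index with $C_t\le B$. Put $F_s(B):=0$ for $B<0$. Then $F_0$ is the indicator of $[0,\infty)$.

Fix $s\ge1$. Choose an orthonormal basis of $Y_{s-1}(N)$ adapted to the increasing spaces $Y_{s-1}(t)$. For a basis vector $e$, let $b(e)$ be the first $t$ with $e\in Y_{s-1}(t)$. By \eqref{eq:forward} and induction on $t$, we can write $y_{s,t}=\sum_ey^e_t\otimes e$, where
\[
y_t^e=0\quad(t\le b(e)),\qquad
y_t^e\in Q_{i_t}\Span\{a,\ y^e_{t'}:t'<t\}\quad(t>b(e)).
\]
Thus each component is an ordinary Krylov run that starts after step $b(e)$.

Let $C_t\le B$ and $y=\sum_ey^e\otimes e\in Y_s(t)$. The definition of $\varphi$ gives $\langle y^e,a\rangle^2\le\varphi(B-C_{b(e)})\|y^e\|^2$. By the Cauchy--Schwarz inequality,
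\[
\langle y,\vac\rangle^2=\Bigl(\sum_e\langle y^e,a\rangle\langle e,\vac\rangle\Bigr)^2
\le\|y\|^2\sum_e\varphi(B-C_{b(e)})\langle e,\vac\rangle^2
=\|y\|^2\,\E F_{s-1}(B-\tau_s).
\]
Therefore $F_s(B)\le\E F_{s-1}(B-\tau_s)$, and induction yields $F_s(B)\le\Pr(\tau_1+\cdots+\tau_s\le B)$.

Finally, let $x\in X_s$. Then $\Pi_sx\in Y_s(N)$ by \eqref{eq:right}, so $\langle x,\vac\rangle^2=\langle\Pi_sx,\vac\rangle^2\le F_s(C)\|x\|^2$. \qed

\section{Hard Constraints and Arbitrary Randomized Algorithms}
\label{app:hard}
Fix an integer $k_0\ge1$ and put
\[
k_1:=2k_0,\qquad D_j:=D(\G_j),\qquad \pi_j:=\widehat\xi_jD_j/\DD,\qquad \bar C:=k_0\DD/24.
\]
The budget $\bar C$ pays for at most $\Lambda:=\lceil\bar C/\min c_{j,i}\rceil$ products. The instance is a direct sum of $J$ components, and component $j$ is hard for channel $j$. We describe one component and mostly omit the index $j$.

\paragraph{A slow pair.}
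Apply \eqref{eq:D} to the largest attainable price below $D_j$, which may be $0$. This gives $Q\in\G_j$ and a unit vector $a$ with $\varphi_{Q,a}(C)<1/2$ for every $C<D_j$. Each delay is then at least $D_j$ with probability at least $1/2$. A $\mathrm{Binomial}(s,1/2)$ variable is below $s/2$ with probability at most $1/2$. By Theorem~\ref{thm:relay}, every relay run of price $C$ satisfies
\begin{equation}
\dist(\vac,X_s)^2\ge\tfrac12\qquad\text{whenever } s>2C/D_j.
\label{eq:far}
\end{equation}

\paragraph{Finite dimension.}
The number $S$ of colours is fixed below. Embed the span of the words of length at most $\Lambda$ in a finite-dimensional space $\mathcal F'$ whose dimension is divisible by $\dim H$. Keep $Q^{(s)}$ on the $s$-cells whose roots have length less than $\Lambda$. On the orthogonal complement of these cells, let it be any direct sum of copies of $Q$. The resulting tuple belongs to $\G_j$. The input of step $t$ of a relay run is supported on words of length less than $t$. Hence runs of at most $\Lambda$ steps are unchanged, and \eqref{eq:far} holds for them.

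Take a large $n$ divisible by the dimensions of the spaces $\mathcal F'$ of all components. Identify $\R^n$ with the matrices that have $m=n/\dim\mathcal F'$ columns in $\mathcal F'$, with the Frobenius norm. The operators $Q_i^{(s)}$ act by left multiplication, which again gives a member of $\G_j$.

\paragraph{Links.}
A \emph{link of channel $k$} between variables $w_p,w_{p+1}\in\R^n$ adds to each block $K_{k,i}$ the rows
\begin{equation}
O_i\widetilde Q_i^{1/2}\,(V^\top w_p-V'^\top w_{p+1})/\sqrt2,
\label{eq:link}
\end{equation}
with zero right-hand side. Here $\widetilde Q\in\G_k$ acts on $\R^n$, and $O_i,V,V'$ are orthogonal. The link enforces $V^\top w_p=V'^\top w_{p+1}$. Its Gram tuple on its row space is equivalent to $\widetilde Q$. In a \emph{public} link, $\widetilde Q$ is fixed and $O_i=V=V'=\Id$.

Let $\ell:=\lfloor\widehat\xi_j\rfloor$ and $b:=\lceil\ell/2\rceil$. The component is a row of $k_1$ \emph{segments}, each a path of $2\ell$ variables. There are no links between segments. Within a segment, each of the $\ell$ odd edges carries a link of channel $j$. Each of the $\ell-1$ even edges carries one public link of every channel $k\ne j$. If $J=1$, then $\ell=1$ and there are no even edges.

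The first $b$ variables of a segment are its \emph{head}, and the last $b$ are its \emph{tail}. Odd edges inside a head or inside a tail carry public links. The other odd edges are \emph{hidden}. Their number per segment is
\[
h:=\ell-2\lfloor b/2\rfloor\ge\ell/3\ge\widehat\xi_j/6 .
\]
The $S:=k_1h$ hidden edges cut the row into \emph{nodes} $0,\ldots,S$. The tail of one segment and the head of the next lie in the same node. Hidden link $s$ uses $\widetilde Q=Q^{(s)}$, $V=V_{s-1}$, $V'=V_s$ and $O_i=O_{s,i}$. All matrices $V_s$ and $O_{s,i}$ are independent and Haar distributed. The \emph{internal value} of a variable $w_p$ in node $s$ is $V_s^\top w_p$.

\paragraph{Membership in the class.}
The links of one channel use disjoint pairs of variables, so channel $k$ has type $\G_k$. Every link equates two internal values. Let $P_{\rm odd}$ and $P_{\rm even}$ project onto the differences along the odd and the even edges of one segment of component $j$. On that segment,
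\[
\sum_k\xi_k^2P_k=\xi_j^2P_{\rm odd}+\Bigl(\sum_{k\ne j}\xi_k^2\Bigr)P_{\rm even}\succeq\ell^2(P_{\rm odd}+P_{\rm even}).
\]
The operator $P_{\rm odd}+P_{\rm even}$ is half the path Laplacian. Its least positive eigenvalue is $1-\cos\frac\pi{2\ell}\ge\ell^{-2}$. This proves \eqref{eq:certificate}.

At a feasible point, all variables in segment $k$ of component $j$ have a common internal value, which we write as $u^j_k/\sqrt{2\ell}$. Then $\|w\|^2=\sum_{j,k}\|u^j_k\|^2$. For an amplitude $\beta>0$, define the source $u_0^j:=\beta\sqrt{\pi_j}\,\vac e_1^\top$. For $\alpha\in\R^{k_1}$, let $w^\alpha$ be the feasible point with $u^j_k=\alpha_ku_0^j$ for all $j$ and $k$.

\begin{proposition}[The second half stays inaccurate]
\label{prop:local}
Let $n$ be sufficiently large. Suppose that an algorithm is given the vectors $V_0u_0^j$ of all components and has expected price at most $\bar C/4$. Then, with probability at least $1/2$, its output $\widehat w$ satisfies
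\[
\|\widehat w-w^\alpha\|^2\ge\frac{\beta^2}8\sum_{k>k_0}\alpha_k^2\qquad\text{for all }\alpha .
\]
\end{proposition}
\begin{proof}
Stop the algorithm, with output $0$, before its price exceeds $\bar C$. By Markov's inequality this changes the output with probability at most $1/4$. Public links reveal nothing about the random matrices.

\emph{Sampling the rotations on demand.}
For each Haar matrix $V$, keep a list of vectors on whose span $Z$ it has been sampled. Initially only the lists of the matrices $V_0$ are nonempty, and they contain $\vac e_1^\top$. Given the past, each $V$ is a uniformly random isometry from $Z^\perp$ onto $(VZ)^\perp$, independently of the others.

To evaluate $VX$, sample the image of $P_{Z^\perp}X$ and append $X$ to the list. To evaluate $V^\top q$, split $q$ into its parts in $VZ$ and in $(VZ)^\perp$. The preimage of the second part is uniform on a sphere in $Z^\perp$. Realize it as a nonnegative multiple of $P_{Z^\perp}G'$, where $G'$ is a new standard Gaussian \emph{seed}, and append $G'$ to the list. Then $V^\top q$ lies in the span of the enlarged list. These two operations simulate \eqref{eq:link} and its adjoint exactly. At the end we evaluate the internal values of $\widehat w$ in the same way.

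The number of seeds is bounded independently of $n$. For each component, draw them in advance and stack them into a Gaussian matrix $G$ with $m$ columns and $p$ rows, where $p$ does not depend on $n$.

\emph{Extracting a relay run.}
Each listed vector has a representation $X=xe_1^\top+AG$ with $x\in\mathcal F'$ and some matrix $A$. Call $x$ its \emph{label}. The initial vector has label $\vac$ and the seeds have label $0$. Linear combinations and left multiplications are applied to the labels as well.

A product with $K_{j,i}$ adds only seeds to the lists of the nodes. To the list of $O_{s,i}$ it adds a vector whose label is $(Q^{(s)}_i)^{1/2}$ applied to a combination of labels of nodes $s-1$ and $s$. A product with $K_{j,i}^\top$ applies $(Q^{(s)}_i)^{1/2}$ to a combination from that list, and appends the result to the lists of both nodes. On labels, this is one step of \eqref{eq:relay} with $i_t=i$, on all hidden links at once.

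Thus, for every outcome, the labels in component $j$ form a relay run of at most $\Lambda$ steps. Its price is at most the amount $C^{(j)}$ spent on channel $j$, and the labels of node $s$ lie in $X_s$. The coefficients of this run are random. This is harmless, because \eqref{eq:far} holds for every run.

\emph{Removing the seeds.}
By rotation invariance, $\E(1-\|P_{\Ker G}e_1\|^2)\le p/m$. For large $n$ we therefore have $\|P_{\Ker G}e_1\|^2\ge1/2$ in all components with probability at least $3/4$. On this event, the vector $\widetilde e:=P_{\Ker G}e_1/\|P_{\Ker G}e_1\|^2$ satisfies $G\widetilde e=0$, $e_1^\top\widetilde e=1$ and $\|\widetilde e\|^2\le2$.

Let $X$ be the internal value of an output variable in a node $s>2C^{(j)}/D_j$, and let $x\in X_s$ be its label. For every $\gamma\in\R$, \eqref{eq:far} gives
\begin{equation}
\|X-\gamma\vac e_1^\top\|^2\ge\tfrac12\|(X-\gamma\vac e_1^\top)\widetilde e\|^2=\tfrac12\|x-\gamma\vac\|^2\ge\gamma^2/4 .
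\label{eq:variable}
\end{equation}

\emph{Summing over components.}
We have $\sum_jC^{(j)}\le k_0\DD/24$. So the components with $C^{(j)}<k_0\pi_j\DD/12$ have total weight $\sum\pi_j\ge1/2$. In such a component, the segments $k>k_0$ lie in nodes $s\ge k_0h\ge k_0\widehat\xi_j/6>2C^{(j)}/D_j$. Summing \eqref{eq:variable} over their variables gives $\frac14\pi_j\beta^2\sum_{k>k_0}\alpha_k^2$. Summing over these components proves the claim.
\end{proof}

\section{Lower Bounds in the Four Regimes}
\label{app:lower}
In each component, let $\mathrm{hd}_k$ and $\mathrm{tl}_k$ be $\sqrt{\ell/2}$ times the average of the variables in the head and in the tail of segment $k$. Define
\[
\Psi(w)^2:=\|Ew-g\|^2:=\sum_{j=1}^J\Bigl(\|\mathrm{hd}_1-\tfrac12V_0u^j_0\|^2+\sum_{k=2}^{k_1}\|\mathrm{hd}_k-\mathrm{tl}_{k-1}\|^2\Bigr).
\]
The scaled averages use disjoint variables and have operator norm $\sqrt{\ell/(2b)}\le1$. Hence $\|E\|^2\le2$. The matrix $E$ is deterministic, so $\Psi$ reveals only the vectors granted in Proposition~\ref{prop:local}. Each term involves a single node. Consequently,
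\begin{equation}
\Psi(w)^2=\frac14\sum_{j}\sum_{k=1}^{k_1}\|u^j_k-u^j_{k-1}\|^2\qquad(w\in\A).
\label{eq:psi}
\end{equation}
In each regime we choose $k_0=\Omega(T)$ so that the event of Proposition~\ref{prop:local} excludes success. An algorithm with success probability $2/3$ must then have expected price above $k_0\DD/96$ on some instance. This gives the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:others}.

\paragraph{Regime (SC).}
Take $f=\frac\mu2\|w\|^2+\frac{L-\mu}4\Psi^2$, which is $L$-smooth and $\mu$-strongly convex. By \eqref{eq:psi}, the solution is $w^\star=w^\alpha$, where $\alpha_{k-1}+\alpha_{k+1}=(2+\frac8{\kappa_f-1})\alpha_k$, $\alpha_0=1$ and $\alpha_{k_1+1}=\alpha_{k_1}$. Thus
\[
\alpha_k=\frac{\cosh(\theta(k_1+\frac12-k))}{\cosh(\theta(k_1+\frac12))},\qquad
\cosh\theta=1+\frac4{\kappa_f-1},\qquad
\theta\le\sqrt{\frac8{\kappa_f-1}}\le\frac3{\sqrt{\kappa_f}}\le1 .
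\]
Choose $\beta$ so that $\|w^\star\|=R$. Since $\alpha_k\le\alpha_{k-1}\le e^\theta\alpha_k\le3\alpha_k$, we have $\Psi(w^\star)\le R$. Hence $\|\nabla f(w^\star)\|\le\mu R+(L-\mu)R/\sqrt2\le LR$.

The same inequalities give $\beta^2\sum_{k>k_0}\alpha_k^2\ge\frac12e^{-2\theta k_0}R^2$. With $k_0:=\lfloor T/6\rfloor\ge1$, Proposition~\ref{prop:local} yields
\[
\|\widehat w-w^\star\|\ge\tfrac14e^{-\theta k_0}R\ge\tfrac14\sqrt{R\eps}>\eps .
\]

\paragraph{The other regimes.}
Let $k_0:=\lfloor T/65\rfloor\ge1$, so that $T>32k_1$. Let $w^\circ:=w^\alpha$ with $\alpha\equiv1$. Then $\Psi(w^\circ)=0$, and Proposition~\ref{prop:local} gives $\|\widehat w-w^\circ\|\ge\|w^\circ\|/4$.

Telescoping in \eqref{eq:psi} and the Cauchy--Schwarz inequality show that $\Psi(w)\ge\|w-w^\circ\|/(2k_1)$ on $\A$. As $\Psi$ is $\sqrt2$-Lipschitz, every $w$ satisfies
\begin{equation}
\Psi(w)+2\dist(w,\A)\ge\|w-w^\circ\|/(2k_1).
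\label{eq:sharp}
\end{equation}

In (C) take $f=\frac L4\Psi^2$, and in (NS) take $f=M\Psi/\sqrt2$. In both, choose $\beta$ so that $\|w^\circ\|=R$. Then $w^\star=w^\circ$, and $\nabla f(w^\star)=0$ in (C). A successful output has $\Psi(\widehat w)\le2R/T$ and $\dist(\widehat w,\A)\le R/T$. By \eqref{eq:sharp}, $4R/T\ge R/(8k_1)$, which contradicts $T>32k_1$.

In (NSC) take $f_0=M\Psi/\sqrt2$ and $\|w^\circ\|=M/(8k_1\mu)$. By \eqref{eq:sharp} and convexity of the squared norm,
\[
f(w)-f(w^\circ)+\sqrt2M\dist(w,\A)\ge\Bigl(\frac M{2\sqrt2k_1}-\frac M{8k_1}\Bigr)\|w-w^\circ\|\ge\frac M{5k_1}\|w-w^\circ\| .
\]
So $w^\star=w^\circ$. Success would imply $(1+\sqrt2)\eps\ge M^2/(160k_1^2\mu)$, and hence $T\le20k_1$, a contradiction. \qed

\section{Separate Normalization and Merging}
\label{app:normalization}
\begin{lemma}[One normalizer for a whole type]
\label{lem:uniform}
For every type $\G$ there is one procedure, of price at most $2D(\G)$, that is a $\frac45$-normalizer for every consistent channel of type $\G$.
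\end{lemma}
\begin{proof}
A \emph{program} specifies the indices and coefficients of a Krylov run of price at most $D(\G)$, and a final combination of the $z_t$. Its output is $p(Q)a$ for a noncommutative polynomial $p$ without constant term.

Let $\Gamma(Q,a)$ be the Gram matrix of the vectors $Q_{i_k}\cdots Q_{i_1}a$, over the finitely many monomials of price at most $D(\G)$, including the empty one. The error $\|a-p(Q)a\|^2$ is a linear function $\mathrm{err}_p(\Gamma)$ of this matrix. The set $\mathcal C$ of all $\Gamma(Q,a)$ with $Q\in\G$ and $\|a\|=1$ is bounded. It is convex because $\G$ is closed under direct sums. By \eqref{eq:D}, each $\Gamma\in\mathcal C$ has a program with $\mathrm{err}_p(\Gamma)<3/5$.

Fix $\Gamma_0$ in the relative interior of $\mathcal C$. The compact set $\frac34\overline{\mathcal C}+\frac14\Gamma_0$ lies in that relative interior. It is therefore contained in the convex hull of finitely many $\Gamma_1,\ldots,\Gamma_k\in\mathcal C$. Some finitely supported distribution on programs has $\E\,\mathrm{err}_p(\Gamma_l)<3/5$ for all $1\le l\le k$. Otherwise, the separation theorem in $\R^k$ would give a convex combination of the $\Gamma_l$ on which every program has error at least $3/5$. Since $\mathrm{err}_p(\Gamma_0)\ge0$, we obtain $\E\,\mathrm{err}_p(\Gamma)\le4/5$ for all $\Gamma\in\mathcal C$.

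Given $y$, let $a$ be $y$ minus its projection onto the solution set of the channel. This vector is unknown, but
\[
Q_i(\gamma a+z)=K_i^\top\bigl(K_i(\gamma y+z)-\gamma v_i\bigr)
\]
for every scalar $\gamma$ and every $z$ in the row space. So each step of a program takes two products. Draw a program and return $y-p(Q)a$. The guarantee follows by homogeneity in $a$.
\end{proof}

\begin{lemma}[Merging]
\label{lem:merge}
Under \eqref{eq:certificate}, Algorithm~\ref{alg:merge} is a $\frac12$-normalizer for $\A$. It calls $\PP_j$ at most $3\lambda_j$ times in expectation.
\end{lemma}
\begin{proof}
We first check that $\mathsf G:=\sum_j\lambda_j^2P_j\succeq P_U$. This is clear unless $\widehat\xi_j<\xi_j$ for some $j$, which is then unique. In that case $A:=\sum_{k\ne j}\xi_k^2P_k$ has norm at most $\widehat\xi_j^2$. For $x\in U$, apply \eqref{eq:certificate} to $x':=x-P_jx$ to get
\[
\|x\|^2\le\|P_jx\|^2+\langle x',Ax'\rangle\le2\langle x,Ax\rangle+3\widehat\xi_j^2\|P_jx\|^2\le\langle x,\mathsf Gx\rangle .
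\]

Let $\bar y$ be the projection of $y$ onto $\A$, and put $p_j^\star:=\lambda_j^2P_j\mathsf G^\dagger(y-\bar y)$. Then $\sum_jp_j^\star=y-\bar y$ and $\sum_j\lambda_j^{-2}\|p_j^\star\|^2\le\|y-\bar y\|^2$. At every tick $u\in U_j$, so $p_j\in U_j$ and $x-y\in U$ at all times. Define
\[
r_j:=P_j(x-\bar y),\qquad e_j:=P_j(m_j-k_j\bar y),\qquad \widehat p_j:=p_j+\tfrac{\lambda_j}2e_j-p_j^\star,
\]
\[
\mathcal V:=\|x-\bar y\|^2+\sum_j\bigl(2\lambda_j^{-2}\|\widehat p_j\|^2+4\|e_j\|^2\bigr).
\]
Initially $\mathcal V\le3\|y-\bar y\|^2$. Between ticks,
\[
\dot{\mathcal V}=-2\|x-\bar y\|^2-2\sum_j\langle r_j,\widehat p_j\rangle+\sum_j\lambda_j\langle r_j,e_j\rangle .
\]
At a tick of clock $j$, the new value $e_j'$ satisfies $\E\|e'_j\|^2\le\frac1{48}\|e_j+r_j\|^2$, and $u=e_j+r_j-e_j'$. Hence $\widehat p_j$ increases by $\lambda_jr_j/2$, and $\mathcal V$ changes by
\[
\|e_j-e_j'\|^2-\|r_j\|^2+\tfrac2{\lambda_j}\langle r_j,\widehat p_j\rangle+\tfrac12\|r_j\|^2+4\|e_j'\|^2-4\|e_j\|^2 .
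\]
Multiply by the rate $\lambda_j$, sum over $j$, and add the drift. The terms with $\widehat p_j$ cancel. Use $\langle r_j,e_j\rangle\le\frac14\|r_j\|^2+\|e_j\|^2$ and $\|e_j-e_j'\|^2\le2\|e_j\|^2+2\|e_j'\|^2$. The expected rate of change of $\mathcal V$ is then at most
\[
-2\|x-\bar y\|^2+\sum_j\lambda_j\bigl(6\E\|e_j'\|^2-\tfrac14\|r_j\|^2-\|e_j\|^2\bigr)\le-2\|x-\bar y\|^2 .
\]
Apply Dynkin's formula up to the earlier of time $3$ and the $N$th tick, and let $N\to\infty$. This gives $\int_0^3\E\|x(t)-\bar y\|^2\,dt\le\frac32\|y-\bar y\|^2$. Averaging over the stopping time completes the proof.
\end{proof}

Together with repetition, the two lemmas give a $\delta$-normalizer for $\A$ of expected price $O(\DD)$, for any absolute constant $\delta>0$.

\section{Upper Bounds in the Four Regimes}
\label{app:upper}
In this appendix $\lesssim$ hides absolute constants, $\bar y$ is the projection of $y$ onto $\A$, and $\nu(y):=y-\bar y$.

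\begin{lemma}
\label{lem:fista}
Let $f$ be convex and $L$-smooth. Put $q^\star:=-\nabla f(w^\star)/(2L)\in U$ and $\mathcal E_k:=\|x_k-w^\star\|^2+\|q_k-q^\star\|^2$. There is an absolute $\delta\in(0,\frac12]$ such that Algorithm~\ref{alg:fista} with a $\delta$-normalizer satisfies
\[
\E\bigl[(f(\bar x_N)-f^\star)/L+\|\nu(x_N)\|^2\bigr]\lesssim\mathcal E_0/N^2 .
\]
If $f$ is also $\mu$-strongly convex, then $\E\mathcal E_N\lesssim(L/\mu)\,\mathcal E_0/N^2$.
\end{lemma}
\begin{proof}
All $q_k$ lie in $U$, so $\bar x_{k+1}=\bar s_k$. Set $g_k:=\nabla f(y_k)$, $t_k:=(k+2)/2$, $\Delta_k:=f(\bar x_k)-f^\star$, and
\[
d_k:=\bar x_{k+1}-\bar y_k=-\frac{P_{U^\perp}g_k}{2L},\quad
\sigma_k:=\|\nu(x_k)\|,\quad\rho_k:=\|\nu(y_k)\|,\quad\gamma_k:=\frac{\|\nabla f(\bar x_k)-g_k\|}L .
\]
For $u\in\A$, subtract $f(u)\ge f(y_k)+\langle g_k,u-y_k\rangle+\frac1{2L}\|\nabla f(u)-g_k\|^2$ from the descent inequality at $y_k$. This gives
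\[
f(\bar x_{k+1})-f(u)\le-2L\langle d_k,\bar x_{k+1}-u\rangle+\tfrac L2(\|d_k\|^2+\rho_k^2)-\tfrac1{2L}\|\nabla f(u)-g_k\|^2 .
\]
Use $u=\bar x_k$ with weight $t_k(t_k-1)$ and $u=w^\star$ with weight $t_k$. The vectors $v_k:=t_k\bar y_k-(t_k-1)\bar x_k-w^\star$ satisfy $v_{k+1}=v_k+t_kd_k$. Therefore
\[
\frac{t_k^2\Delta_{k+1}-t_k(t_k-1)\Delta_k}L\le\|v_k\|^2-\|v_{k+1}\|^2-\frac{t_k^2}2\|d_k\|^2-\frac{t_k(t_k-1)}2\gamma_k^2+\frac{t_k^2}2\rho_k^2 .
\]
Define
\[
\Sigma_1:=\sum_{k=0}^{N-1}t_k^2\|d_k\|^2+\sum_{k=1}^{N-1}t_k^2\gamma_k^2,\qquad \Sigma_2:=\sum_{k=0}^Nt_k^2\sigma_k^2 .
\]
For $k\ge1$ we have $t_k^2/3\le t_k(t_k-1)\le t_{k-1}^2$. Also $\rho_k\le2\sigma_k+\sigma_{k-1}$, where $\sigma_{-1}:=0$. Summation yields
\begin{equation}
t_{N-1}^2\Delta_N/L+\Sigma_1\lesssim\mathcal E_0+\Sigma_2 .
\label{eq:tangent}
\end{equation}

Next we bound the inputs of the normalizer. For $k=0$ we have $\|\nu(s_0-q_0)\|\le\frac32\|x_0-w^\star\|+\|q_0-q^\star\|$. For $k\ge1$ we have $s_k-q_k=x_k+s_k-s_{k-1}$ and $\|g_k-g_{k-1}\|/L\le\gamma_k+\|d_{k-1}\|+\rho_{k-1}$. Thus
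\[
\|\nu(s_k-q_k)\|\lesssim\sigma_k+\sigma_{k-1}+\sigma_{k-2}+\gamma_k+\|d_{k-1}\| .
\]
The normalizer guarantee now gives $\E\Sigma_2\lesssim\mathcal E_0+\delta\,\E(\Sigma_1+\Sigma_2)$. These expectations are finite by induction on $k$. For a small absolute $\delta$, combining with \eqref{eq:tangent} gives $\E[t_{N-1}^2\Delta_N/L+\Sigma_1+\Sigma_2]\lesssim\mathcal E_0$. This proves the first claim.

Finally, $q_N=\nu(y_{N-1})-\nu(x_N)-P_Ug_{N-1}/(2L)$. Hence
\[
\mathcal E_N\lesssim\sigma_N^2+\rho_{N-1}^2+\|d_{N-1}\|^2+\|\bar x_N-w^\star\|^2 .
\]
The first three terms are $\lesssim(\Sigma_1+\Sigma_2)/N^2$. Under strong convexity, the last is at most $2\Delta_N/\mu$.
\end{proof}

Each iteration has expected price $O(\DD)$. It remains to show that $O(T)$ iterations and normalizer calls suffice.

\subsection{Proof of Theorem~\ref{thm:upper}}
Start from $(x_0,q_0)=(0,0)$, where $\mathcal E_0\le\frac54R^2$. A stage of $O(\sqrt{\kappa_f})$ iterations halves the expected value of $\mathcal E$. Restart from its output $(x_N,q_N)$. After $O(\log(R/\eps))$ stages the expected value is at most $\eps^2/3$, and Markov's inequality applies. With Appendix~\ref{app:lower}, this also proves Theorem~\ref{thm:main}. \qed

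\subsection{Proof of the upper bounds in Theorem~\ref{thm:others}}
Further calls to $\PP$ leave the projection onto $\A$ unchanged, and each at least halves the expected squared distance to $\A$. We call $\lceil T\rceil+O(1)$ such calls a \emph{repair}.

\paragraph{Regime (C).}
Run $O(T)$ iterations from $(0,0)$ and then repair. With probability at least $2/3$, the output $w$ satisfies $f(\bar w)-f^\star\le\eps/4$ and $\|\nu(w)\|\le\eps/(4LR)$. Since $\|\nabla f(\bar w)-\nabla f(w^\star)\|^2\le2L(f(\bar w)-f^\star)$, we have $\|\nabla f(\bar w)\|\le2LR$. Smoothness then gives $f(w)-f^\star\le\eps$.

\paragraph{Regime (NSC).}
Put $R:=M/\mu$ and $L_s:=4^s\mu$ for $s\ge0$. Let $f^{(s)}$ be the sum of $\frac\mu2\|\cdot\|^2$ and the $L_s$-smooth Moreau envelope of $f_0$. It is $2L_s$-smooth, its gradient takes one proximal map, and $0\le f-f^{(s)}\le M^2/(2L_s)$. By strong convexity, its minimizer $w_s^\star$ on $\A$ satisfies $\|w_s^\star-w^\star\|\le2^{-s}R$. So $\|\nabla f^{(s)}(w_s^\star)\|\le3M$, and the corresponding vector $q^\star$ has norm at most $2^{-s}R$.

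Let $w_{-1}:=0$. Stage $s$ runs Algorithm~\ref{alg:fista} on $f^{(s)}$ from $(w_{s-1},0)$ and returns $w_s$. Suppose that $\E\|w_{s-1}-w^\star\|^2\le16\cdot4^{-s}R^2$, as is true for $s=0$. Then $\E\mathcal E_0\le26\cdot4^{-s}R^2$. By Lemma~\ref{lem:fista}, $O(2^s)$ iterations give
\[
\E\|w_s-w_s^\star\|^2\le4^{-s}R^2,\qquad \E[f(\bar w_s)-f^\star]\le2\cdot4^{-s}M^2/\mu .
\]
The first inequality continues the induction. Stop when $2^s$ exceeds a large constant multiple of $T$, and repair. The total count is $O(T)$. With probability at least $2/3$, we have $f(\bar w)-f^\star\le\eps/2$ and $\|\nu(w)\|\le\eps/(8M)$. Both $w$ and $\bar w$ then have norm at most $3R$, and $f$ is $4M$-Lipschitz on that ball. So the target is met.

\paragraph{Regime (NS).}
Apply the previous case to $f+\frac\mu2\|\cdot\|^2$ with $\mu=\eps/R^2$ and accuracy $\eps/2$. The regularized minimizer has norm at most $R\le M/\mu$. Regularization raises the optimal value by at most $\eps/2$, and $M/\sqrt{\mu\eps/2}=\sqrt2\,T$. \qed

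\section{Examples and Nesting}
\label{app:examples}
\subsection{Proof of Proposition~\ref{prop:examples}}
(i) The largest span of a $k$-step run is $\Span\{Qa,\ldots,Q^ka\}$. Hence $1-\varphi_{Q,a}(k)=\min_p\int p^2\,d\eta$, where $\eta$ is the spectral measure of $a$, $\deg p\le k$ and $p(0)=1$. Every finitely supported probability measure on $\mathcal S$ occurs as $\eta$. By the classical duality for best uniform approximation (see \cite{greenbaum79}), $\max_\eta\min_p\int p^2\,d\eta=\min_p\max_{\mathcal S}p^2$. For an interval, Chebyshev polynomials give the stated order.

(ii) For every vector $x$, some $i$ has $\|Q_ix\|^2\ge\varrho\|x\|^2$. Greedy steps $x\gets x-Q_ix$ from $x=a$ define a Krylov run. After $\lceil1/\varrho\rceil$ steps, $\|x\|^2\le1/e$. Conversely, take $d$ copies of the tuple, acting on $d\times d$ matrices, and let $a=\Id/\sqrt d$. After $t$ steps, the columns of all the vectors of a run lie in one subspace of dimension at most $t\varrho d$. So $\varphi_{Q,a}(t)\le t\varrho$.

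(iii) If the angle is $\theta$, then $a=Q_1a+(\Id-Q_1)Q_2(\Id-Q_1)a/\sin^2\theta$. This identity takes three steps and persists under direct sums. \qed

\subsection{Proof of Corollary~\ref{cor:nesting}}
The stacked Gram tuples are uniformly bounded, and they are closed under direct sums and orthogonal equivalence. So they form a type $\G$. Algorithm~\ref{alg:merge}, with the normalizers of Lemma~\ref{lem:uniform}, performs a Krylov run for the stack. Repetition and Markov's inequality therefore show that $D(\G)$ is finite. The one-channel class of type $\G$ coincides with the given $J$-channel class. Applying Theorem~\ref{thm:main} to both descriptions gives $D(\G)=\Theta(\DD)$. \qed

\end{document}
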